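\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{microtype}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\setlist[enumerate]{label=(\roman*)}

\title{Equitable Subpartitionability Is Hard to Recognize\\ Among Box-TDI Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\vspace{-3em}
\begin{abstract}
Equitable subpartitionability (ESP) is strictly stronger than box-total dual integrality. We show that deciding ESP remains co-NP-hard when the system is known to be box-TDI and its matrix is binary. In particular, the two properties differ for binary matrices. The proof also shows that testing whether a cone is balanced is co-NP-hard, even for box-TDI cones, which is the hardness part of a conjecture of Lancini and Pisanu. We then identify what separates the two properties: a TDI system is box-TDI if and only if every collection of its rows has an odd multiple that admits an equitable subpartition.
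\end{abstract}

\section{Introduction}
By a theorem of Ghouila-Houri~\cite{GH}, a matrix is totally unimodular exactly when every set of its rows splits into two parts with almost equal sums. This work studies how far that criterion extends to box-total dual integrality.

A rational system is \emph{totally dual integral} (TDI) if every integer objective with a finite optimum has an integer optimal dual solution. It is \emph{box-TDI} if it stays TDI after any rational lower and upper bounds are imposed on its variables. A polyhedron is \emph{box-TDI} if some box-TDI system describes it. See~\cite{Schrijver,LPsurvey} for background.

The analogue of Ghouila-Houri's criterion in this setting is \emph{equitable subpartitionability} (ESP). It originates in the work of Ding and Zang~\cite{DZ} on cycle packings. It has served to prove box-TDIness for hypergraphs~\cite{CCZ}, for matching polytopes~\cite{DTZ}, and for perfect graphs, where Ding, Zang, and Zhao~\cite{DZZ} conjectured that it is also necessary.

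For general polyhedra, Lancini and Pisanu~\cite{LP1} proved that it is not necessary. They related ESP descriptions to \emph{balanced} normal cones, exhibited a box-TDI cone that is not balanced, and conjectured that testing balancedness is co-NP-complete. In~\cite{LP2}, where balanced cones are called equitably bipartitionable, they show that recognizing ESP belongs to $\Pi_2^P$ and is co-NP-complete for edge-covering systems. They also show that the question for one given collection of rows is NP-complete.

These results leave the gap between the two properties largely unexplained. The Hilbert basis of the cone in~\cite{LP1} has an entry equal to $2$, so that example does not concern TDI systems with binary matrices, for which ESP was designed. Moreover, box-TDIness is itself co-NP-complete to recognize for edge-covering systems~\cite{DFZ}. Hence, ESP could still have been box-TDIness together with an easily tested condition.

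We rule this out. Our main result, Theorem~\ref{thm:main}, states that recognizing ESP is co-NP-hard among box-TDI systems with binary matrices. It also gives the hardness part of the conjecture in~\cite{LP1}. We do not prove membership in co-NP, which remains open. The question for one collection also stays NP-complete on box-TDI systems (Theorem~\ref{thm:single}).

On the positive side, we modify ESP so that it becomes an exact criterion. A TDI system is box-TDI if and only if each collection of rows admits an equitable subpartition after being repeated an odd number of times (Theorem~\ref{thm:oddsystem}). This is the tool with which we prove that our hard instances are box-TDI. Allowing a constant additive error instead does not work (Proposition~\ref{prop:additive}).

\paragraph{Outline.}
Section~\ref{sec:prelim} collects definitions and known results. Section~\ref{sec:odd} characterizes box-TDIness by odd multiples. Section~\ref{sec:construction} gives a rule for building box-TDI cones whose balancedness we control, and derives a binary counterexample. Section~\ref{sec:hard} contains the hardness proofs.

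\section{Preliminaries}\label{sec:prelim}
All polyhedra are rational and nonempty, and all constraint matrices are integer. The all-ones vector is $\one$, and a matrix is \emph{binary} if its entries are $0$ or $1$.

A \emph{collection} $\Lambda$ of rows of a system $Ax\le b$, $x\ge0$ is a finite multiset of rows of $Ax\le b$. We write $d_\Lambda$ for the sum of their coefficient vectors and $b(\Lambda)$ for the sum of their right-hand sides. The collection $k\Lambda$ is obtained by multiplying every multiplicity by $k$. Two collections $\Lambda_1,\Lambda_2$, not necessarily contained in $\Lambda$, form an \emph{equitable subpartition} of $\Lambda$ if
\begin{align}
b(\Lambda_1)+b(\Lambda_2)&\le b(\Lambda),\tag{E1}\label{E1}\\
d_{\Lambda_1}+d_{\Lambda_2}&\ge d_\Lambda,\tag{E2}\label{E2}\\
d_{\Lambda_1},d_{\Lambda_2}&\ge\lfloor d_\Lambda/2\rfloor.\tag{E3}\label{E3}
\end{align}
The system is \emph{ESP} if every collection has an equitable subpartition.

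\begin{theorem}[Ding, Tan, and Zang~\cite{DTZ}]\label{thm:DTZ}
ESP systems are box-TDI, and in particular TDI.
\end{theorem}

\begin{theorem}[Cook~\cite{Cook}]\label{thm:Cook}
A TDI system that describes a box-TDI polyhedron is box-TDI.
\end{theorem}

A linear subspace is \emph{regular} if it is the row space of a totally unimodular (TU) matrix. We use two classical facts~\cite{Tutte}. The orthogonal complement of a regular subspace is regular. A rational subspace is regular if and only if each of its nonzero vectors of minimal support is a multiple of a $\{0,\pm1\}$ vector.

A polyhedron is \emph{box-integer} if its intersection with every box with integer bounds is an integer polytope. The \emph{polar} of a cone $C$ is $C^\circ=\{a:a^\top z\le0\text{ for all }z\in C\}$.

\begin{theorem}[Chervet, Grappe, and Robert~\cite{CGR}]\label{thm:CGR}
A polyhedron is box-TDI if and only if the linear space parallel to each of its faces is regular. A cone is box-TDI if and only if it is box-integer, and if and only if its polar is box-TDI.
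\end{theorem}

The \emph{normal cone} $N_P(v)$ consists of the objectives that are maximized over $P$ at the point $v\in P$. The spans of the faces of the normal cones are the orthogonal complements of the spaces parallel to the faces of $P$. Thus, $P$ is box-TDI if and only if all its normal cones are. A \emph{Hilbert basis} of a cone is a finite set of its integer points whose nonnegative integer combinations give all its integer points.

Let $z$ be an integer point of a cone $C\subseteq\R^n$. A \emph{halving} of $z$ in $C$ is a vector $\delta\in\{0,\pm1\}^n$ such that
\[
\delta\equiv z\pmod 2\qquad\text{and}\qquad z+\delta,\ z-\delta\in C .
\]
In other words, $(z+\delta)/2$ and $(z-\delta)/2$ are integer points of $C$ that differ by at most one in each coordinate. The cone is \emph{balanced}~\cite{LP1} if all its integer points have a halving. If $\delta$ is a halving of $z$, then so is $-\delta$. Moreover, $\delta$ is a halving of $z+2w$ for every integer point $w$ of $C$, and hence of every odd multiple of $z$.

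\section{Halving Odd Multiples}\label{sec:odd}
We start with cones. The proof applies the classical parity argument for regular subspaces to each face given by Theorem~\ref{thm:CGR}.

\begin{theorem}\label{thm:oddcone}
For a cone $C\subseteq\R^n$, the following are equivalent.
\begin{enumerate}
\item $C$ is box-TDI.
\item For every integer point $z$ of $C$ and every odd $k\ge n$, the point $kz$ has a halving.
\item Every integer point of $C$ has a positive odd multiple that has a halving.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (i). Let $F$ be the smallest face containing $z$, and let $L$ be its span. Since $L$ is the kernel of a TU matrix and contains $z/2$, it contains an integer point $y$ with $\lfloor z/2\rfloor\le y\le\lceil z/2\rceil$. Set $\delta=z-2y$. Then $\delta\in L\cap\{0,\pm1\}^n$ and $\delta\equiv kz\pmod 2$.

The polar $C^\circ$ is box-integer, so $C^\circ\cap[-1,1]^n$ is an integer polytope and $C^\circ$ is generated by $\{0,\pm1\}$ vectors. Let $a$ be such a generator. If $a^\top z=0$, then $a$ vanishes on $F$, so $a^\top\delta=0$. Otherwise, $a^\top z\le-1$ and $|a^\top\delta|\le n\le k$. In both cases $a^\top(kz\pm\delta)\le0$. Hence $kz\pm\delta\in C$, which proves (ii). Clearly, (ii) implies (iii).

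Assume (iii). Let $L$ be the span of a face $F$, and let $c\in L$ be a nonzero integer vector of minimal support with coprime entries. Take an integer point $z_0$ in the relative interior of $F$. For a large integer $N$, the point $z=c+2Nz_0$ lies in $F$. Let $\delta$ be a halving of an odd multiple $kz$. The points $kz\pm\delta$ belong to $C$ and their sum belongs to $F$, so both belong to $F$. Hence $\delta\in L$.

Since $\delta\equiv c\pmod2$, the vector $\delta$ is nonzero and its support is contained in that of $c$. By minimality, $c$ is a multiple of $\delta$. Thus $L$ is regular, and (i) follows from Theorem~\ref{thm:CGR}.
\end{proof}

We now pass to systems. For $k=1$, the next lemma is the argument of Lancini and Pisanu~\cite{LP1,LP2}. We repeat it because we need it for every $k$.

\begin{lemma}\label{lem:transfer}
Let $Ax\le b$, $x\ge0$ be a TDI system describing $P$, and let $v\in P$.
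\begin{enumerate}
\item If $d_\Lambda\in N_P(v)$ and $kd_\Lambda$ has a halving in $N_P(v)$, then $k\Lambda$ has an equitable subpartition.
\item For every integer point $z$ of $N_P(v)$ there is a collection $\Lambda$ with the following property: whenever $k\Lambda$ has an equitable subpartition, $kz$ has a halving in $N_P(v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By TDIness, for every integer point $z$ of $N_P(v)$ there is a collection $\Lambda(z)$ with $d_{\Lambda(z)}\ge z$ and $b(\Lambda(z))=z^\top v$.

(i) Let $z_1,z_2$ be the two halves of $kd_\Lambda$. The collections $\Lambda(z_1)$ and $\Lambda(z_2)$ satisfy \eqref{E2} and \eqref{E3} for $k\Lambda$. Their total right-hand side is $kd_\Lambda^\top v\le kb(\Lambda)$, which gives \eqref{E1}.

(ii) Take $\Lambda=\Lambda(z)$. Let $\Lambda_1,\Lambda_2$ be an equitable subpartition of $k\Lambda$, and put $u_i=d_{\Lambda_i}$. We have $u_i\ge\lfloor kz/2\rfloor$ and $u_1+u_2\ge kz$. Since $v\in P$,
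\[
kz^\top v=kb(\Lambda)\ge b(\Lambda_1)+b(\Lambda_2)\ge(u_1+u_2)^\top v\ge kz^\top v .
\]
Equality holds throughout. Thus $u_i^\top v=b(\Lambda_i)$, so $u_i\in N_P(v)$. Also, $u_1+u_2$ agrees with $kz$ in every coordinate $j$ with $v_j>0$. If $v_j=0$, then the negative of the $j$th unit vector lies in $N_P(v)$. We can therefore lower the $j$th entries of $u_1$ and $u_2$ to $\lfloor kz_j/2\rfloor$ and $\lceil kz_j/2\rceil$, in a suitable order, without leaving the cone. The difference of the resulting vectors is a halving of $kz$.
\end{proof}

\begin{theorem}\label{thm:oddsystem}
For a TDI system $Ax\le b$, $x\ge0$ in $n$ variables, the following are equivalent.
\begin{enumerate}
\item The system is box-TDI.
\item For every collection $\Lambda$ and every odd $k\ge n$, the collection $k\Lambda$ has an equitable subpartition.
\item For every collection $\Lambda$ there is a positive odd $k$ such that $k\Lambda$ has an equitable subpartition.
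\end{enumerate}
\end{theorem}
\begin{proof}
Let $P$ be the polyhedron described by the system. By Theorem~\ref{thm:Cook}, condition (i) holds if and only if all normal cones of $P$ are box-TDI. Each $d_\Lambda$ is bounded above on $P$, so it lies in some normal cone. Hence, Theorem~\ref{thm:oddcone} and Lemma~\ref{lem:transfer}(i) show that (i) implies (ii). Clearly, (ii) implies (iii). Finally, (iii) implies (i) by Lemma~\ref{lem:transfer}(ii) and Theorem~\ref{thm:oddcone}.
\end{proof}

The TDI hypothesis is needed. The system $2x\le2$, $3x\le3$, $x\ge0$ satisfies (iii) with $k=3$ and is not TDI.

\section{The Construction}\label{sec:construction}
Let $Q\subseteq\R^5$ be the cone generated by the eight binary vectors
\begin{equation}\label{eq:Q}
\begin{array}{cccc}
(1,0,0,0,1),&(1,1,1,1,1),&(0,1,0,0,1),&(0,0,1,1,1),\\[2pt]
(1,0,0,1,1),&(1,1,1,0,1),&(0,1,1,0,1),&(0,0,0,1,1),
\end{array}
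\end{equation}
and let
\[
g=(1,1,1,1,2)=(1,1,1,0,1)+(0,0,0,1,1).
\]
The cone $Q$ is balanced. What makes it useful is that its third and fourth coordinates can almost always be rounded in the same direction, while at $g$ they must be rounded in opposite directions.

\begin{lemma}\label{lem:Q}
The vectors~\eqref{eq:Q} form a Hilbert basis of $Q$. Moreover:
\begin{enumerate}
\item every integer point of $Q$ has a halving;
\item every halving $\delta$ of $g$ satisfies $\delta_3\delta_4=-1$;
\item for every integer point $y$ of $Q$, the point $3y$ has a halving $\delta$ with $\delta_3\delta_4\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Sigma=\{(\lambda,\alpha,\beta):0\le\alpha\le\lambda,\ 0\le\beta\le\lambda\}$ be the cone over the unit square. Then $Q$ is the image of $\Sigma\times\Sigma$ under the linear map
\[
\Phi(\lambda,\alpha,\beta;\mu,\rho,\sigma)=(\lambda,\ \alpha+\rho,\ \alpha+\sigma,\ \beta+\mu-\rho,\ \lambda+\mu),
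\]
and the vectors~\eqref{eq:Q} are the images of the vertices of the two squares.

Let $y$ be an integer point of $Q$. In a preimage of $y$, the values $\lambda$ and $\mu$ are fixed integers. The values $\rho=y_2-\alpha$, $\sigma=y_3-\alpha$ and $\beta=y_4-\mu+y_2-\alpha$ are determined by $\alpha$, and the constraints restrict $\alpha$ to an interval with integer endpoints. So $y$ has an integer preimage, which we fix. An integer point $(\lambda,\alpha,\beta)$ of $\Sigma$ is a sum of $\lambda$ vertices of the square. This proves the first assertion.

Write $\bar m\in\{0,1\}$ for the parity of an integer $m$. If $\lambda$ is odd, then $\pm(1,\bar\alpha,\bar\beta)$ is a halving of $(\lambda,\alpha,\beta)$ in $\Sigma$. If $\lambda$ is even, then $(0,\pm\bar\alpha,\pm\bar\beta)$ is a halving for all four choices of signs. We choose such vectors $(\dot\lambda,\dot\alpha,\dot\beta)$ and $(\dot\mu,\dot\rho,\dot\sigma)$ for the two factors, and let $\delta$ be their image under $\Phi$. Then $y\pm\delta\in Q$ and $\delta\equiv y\pmod 2$. Thus $\delta$ is a halving as soon as its entries lie in $\{0,\pm1\}$.

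\smallskip\noindent
\emph{Case 1: $\lambda$ and $\mu$ are odd.} Choose $(1,\bar\alpha,\bar\beta)$ and $-(1,\bar\rho,\bar\sigma)$. Then
\[
\delta=(1,\ \bar\alpha-\bar\rho,\ \bar\alpha-\bar\sigma,\ \bar\beta+\bar\rho-1,\ 0)
\]
is a halving. We have $\delta_3\delta_4<0$ only if $(\bar\alpha,\bar\beta,\bar\rho,\bar\sigma)$ is $(1,0,0,0)$ or $(0,1,1,1)$. In both cases $\Phi(1,\bar\alpha,\bar\beta;1,\bar\rho,\bar\sigma)=g$, so $y=g+2y'$ for an integer point $y'$ of $Q$.

\smallskip\noindent
\emph{Case 2: $\mu$ is even.} Put $\dot\lambda=\bar\lambda$, $\dot\alpha=\bar\alpha$ and $\dot\mu=0$. Put $\dot\sigma=-\bar\sigma$ if $\alpha$ is odd, and $\dot\sigma=\bar\sigma$ otherwise. Then $\delta_1,\delta_3,\delta_5\in\{0,1\}$. Choose the remaining values as follows.
\begin{itemize}
\item If $\beta$ or $\rho$ is even, put $\dot\beta=\bar\beta$ and $\dot\rho=-\bar\rho$.
\item If $\beta,\rho$ are odd and $\alpha$ is even, put $\dot\beta=\dot\rho=1$.
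\item If $\beta,\rho,\alpha$ are odd and $\lambda$ is even, put $\dot\beta=\dot\rho=-1$.
\end{itemize}
Each time $|\delta_2|\le1$ and $\delta_4\in\{0,1\}$.

It remains to treat the situation where $\lambda,\alpha,\beta,\rho$ are all odd. Here we use instead the vectors $(1,1,1)$ and $(-2,-1,\dot\sigma)$, where $\dot\sigma=-1$ if $\sigma$ is odd, $\dot\sigma=-2$ if $\sigma=\mu$, and $\dot\sigma=0$ otherwise. The second vector is congruent to $(\mu,\rho,\sigma)$ modulo $2$. Since $0<\rho<\mu$, both points $(\mu,\rho,\sigma)\pm(-2,-1,\dot\sigma)$ lie in $\Sigma$. So $\delta=(1,0,1+\dot\sigma,0,-1)$ is a halving of $y$, and $\delta_4=0$.

\smallskip\noindent
\emph{Case 3: $\lambda$ is even and $\mu$ is odd.} Choose $(1,\bar\rho,\bar\sigma)$ for the second factor, so that $\delta_1=0$ and $\delta_5=1$.

If $\rho$ is even, put $\dot\beta=-\bar\beta$, and put $\dot\alpha=-\bar\alpha$ or $\dot\alpha=\bar\alpha$ according to whether $\sigma$ is odd or even. Then $|\delta_2|\le1$ and $\delta_3,\delta_4\in\{0,1\}$.

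If $\rho$ is odd, put $\dot\alpha=-\bar\alpha$. Then $|\delta_2|,|\delta_3|\le1$ and $\delta_4=\dot\beta$, whose sign we choose so that $\delta_3\delta_4\ge0$.

\smallskip
This proves (i). It also shows that $y$, and hence $3y$, has a halving with $\delta_3\delta_4\ge0$, unless $y=g+2y'$ with $y'\in Q\cap\Z^5$. For these points it suffices to treat $3g$. The vector $(1,1,1,1,0)$ is a halving of $3g$, because
\begin{align*}
(2,2,2,2,3)&=g+(1,1,1,1,1),\\
(1,1,1,1,3)&=(1,0,0,0,1)+(0,1,0,0,1)+(0,0,1,1,1).
\end{align*}
This proves (iii).

Finally, let $\delta$ be a halving of $g$. Then $\delta_3,\delta_4\in\{\pm1\}$ and $\delta_5=0$, so both halves are among the vectors~\eqref{eq:Q}. If $\delta_3=\delta_4$, both halves are in the first line of~\eqref{eq:Q}. The first three entries of each vector of that line have an odd sum. So those of $g$ would have an even sum, a contradiction. This proves (ii).
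\end{proof}

The last parity argument is the one of~\cite{LP1}. Indeed, $Q$ is a lift of their cone, as we check at the end of this section.

We now attach a second cone to the two distinguished coordinates of $Q$. For $y\in\R^5$ and $w\in\R^m$ with $m\ge2$, let
\[
y\oplus w=(y_1,\dots,y_5,\ w_1+y_3,\ w_2+y_4,\ w_3,\dots,w_m).
\]
The map $(y,w)\mapsto y\oplus w$ is a linear bijection that preserves the integer lattice. For a cone $K\subseteq\R^m$, let $Q\oplus K$ be the image of $Q\times K$. If $K$ has a binary Hilbert basis, then so does $Q\oplus K$. It consists of the vectors $y\oplus0$ with $y$ in~\eqref{eq:Q} and the vectors $0\oplus w$ with $w$ in the basis of $K$.

\begin{theorem}\label{thm:rule}
Suppose that every integer point of $K$ has a halving $\varepsilon$ with $\varepsilon_1\varepsilon_2\ge0$, and let $C=Q\oplus K$.
\begin{enumerate}
\item For every integer point $z$ of $C$, the point $3z$ has a halving. In particular, $C$ is box-TDI.
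\item If every integer point of $K$ also has a halving with $\varepsilon_1\varepsilon_2\le0$, then $C$ is balanced.
\item Let $w$ be an integer point of $K$ with $w_1$ and $w_2$ odd. Then $g\oplus w$ has a halving if and only if $w$ has a halving with $\varepsilon_1\varepsilon_2=-1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\delta$ be a halving of $y$ in $Q$ and $\varepsilon$ a halving of $w$ in $K$. Suppose that the products $\delta_3\delta_4$ and $\varepsilon_1\varepsilon_2$ are both nonnegative or both nonpositive. After possibly negating $\varepsilon$, we have $\delta_3\varepsilon_1\le0$ and $\delta_4\varepsilon_2\le0$. Then $\delta\oplus\varepsilon$ is a halving of $y\oplus w$.

This observation gives (i), by Lemma~\ref{lem:Q}(iii) and Theorem~\ref{thm:oddcone}. It gives (ii) and the ``if'' part of (iii) by Lemma~\ref{lem:Q}(i) and (ii).

Conversely, write a halving of $g\oplus w$ as $\delta\oplus\varepsilon$. Then $\delta$ is a halving of $g$, so $\delta_3\delta_4=-1$. The sixth and seventh entries of $g\oplus w$ are even, so $\varepsilon_1=-\delta_3$ and $\varepsilon_2=-\delta_4$. Hence $\varepsilon$ is a halving of $w$ with $\varepsilon_1\varepsilon_2=-1$.
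\end{proof}

To turn these cones into systems, we associate with a binary matrix $A$ the system
\begin{equation}\label{eq:SA}
Ax\le A\one,\qquad x\ge0.\tag{$S_A$}
\end{equation}

\begin{proposition}\label{prop:system}
Let the rows of a binary matrix $A$ form a Hilbert basis of a box-TDI cone $C$. Then \eqref{eq:SA} is box-TDI, and a collection $\Lambda$ has an equitable subpartition if and only if $d_\Lambda$ has a halving in $C$. Moreover, the following are equivalent:
\begin{enumerate}
\item \eqref{eq:SA} is ESP;
\item the polyhedron described by \eqref{eq:SA} has an ESP description;
\item $C$ is balanced.
\end{enumerate}
\end{proposition}
\begin{proof}
The system $Ax\le A\one$ describes $\one+C^\circ$, which is box-TDI by Theorem~\ref{thm:CGR}. An integer objective has a finite optimum exactly when it lies in $C$. It is then a nonnegative integer combination of the rows, which are all tight at $\one$. So $Ax\le A\one$ is TDI, and hence box-TDI by Theorem~\ref{thm:Cook}. Adding the bounds $x\ge0$ preserves this.

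Every collection satisfies $b(\Lambda)=\one^\top d_\Lambda$. Therefore \eqref{E1} and \eqref{E2} together say that $d_{\Lambda_1}+d_{\Lambda_2}=d_\Lambda$. Then \eqref{E3} says that $d_{\Lambda_1}-d_{\Lambda_2}$ is a halving. The vectors $d_\Lambda$ are exactly the integer points of $C$. This proves the statement on collections and the equivalence of (i) and (iii).

Clearly, (i) implies (ii). The normal cone of the polyhedron at $\one$ is $C$, so (ii) implies (iii) by Theorem~\ref{thm:DTZ} and Lemma~\ref{lem:transfer}(ii).
\end{proof}

The simplest choice of $K$ already separates the two properties.

\begin{corollary}\label{cor:binary}
For the matrix
\[
A=\begin{pmatrix}
1&0&0&0&1&0&0\\
1&1&1&1&1&1&1\\
0&1&0&0&1&0&0\\
0&0&1&1&1&1&1\\
1&0&0&1&1&0&1\\
1&1&1&0&1&1&0\\
0&1&1&0&1&1&0\\
0&0&0&1&1&0&1\\
0&0&0&0&0&1&1
\end{pmatrix},
\]
the system \eqref{eq:SA} is box-TDI, and the polytope it describes has no ESP description.
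\end{corollary}
\begin{proof}
The rows of $A$ are the Hilbert basis of $Q\oplus K$, where $K$ is the ray generated by $(1,1)$. Every integer point of $K$ has a halving, and every halving in $K$ satisfies $\varepsilon_1=\varepsilon_2$. By Theorem~\ref{thm:rule}, the cone $Q\oplus K$ is box-TDI and $g\oplus(1,1)$ has no halving. Apply Proposition~\ref{prop:system}.
\end{proof}

We end this section by showing that the odd multiples of Theorem~\ref{thm:oddcone} cannot be replaced by a bounded additive error. The cone of~\cite{LP1} is
\[
G=\{(x_1,x_2,x_3,h):\ x_1+x_2+x_3\ge h,\quad x_i+x_j-x_k\le h\ \text{ whenever }\{i,j,k\}=\{1,2,3\}\}.
\]
Its generators are $(1,0,0,1)$, $(0,1,0,1)$, $(0,0,1,1)$ and $(1,1,1,1)$.

The map $\Phi$ shows that every $y\in Q$ satisfies $|y_3-y_2|\le y_5-y_1$ and $|y_2+y_4-y_5|\le y_1$. When $y_3=y_4$, these are the four inequalities of $G$. Conversely, the generators of $G$ come from the first line of~\eqref{eq:Q}. So $G$ is the section $Q\cap\{y_3=y_4\}$ with one copy of the repeated coordinate deleted. For a point of this section, a halving with $\delta_3\delta_4\ge0$ has $\delta_3=\delta_4$ by parity. By Lemma~\ref{lem:Q}(iii), the triple of every integer point of $G$ therefore has a halving in $G$.

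\begin{proposition}\label{prop:additive}
For infinitely many $n$ there are a box-TDI cone $C\subseteq\R^n$ and an integer point $z$ of $C$ with the following property. Whenever $z=z_1+z_2$ with $z_1,z_2\in C\cap\Z^n$, we have $\|z_1-z_2\|_\infty>n/3$.
\end{proposition}
\begin{proof}
Index the coordinates by the $n=(3^{j+1}-1)/2$ nodes of the complete ternary tree of height $j\ge1$. Let $C$ consist of the vectors such that, at each internal node, the values of its three children followed by its own value form a point of $G$.

For an integer point of $C$, take at each internal node a halving of the triple of its point of $G$. Going down from the root, we can negate these halvings so that they agree on shared coordinates. By Theorem~\ref{thm:oddcone}, the cone $C$ is box-TDI.

Let $z$ take the value $m_i=(3^i+1)/2$ on the nodes at height $i$. Since $m_0=1$ and $m_{i+1}=3m_i-1$, we have $z\in C$. Let $z=z_1+z_2$ with integer points of $C$; these are nonnegative. We claim that, on the subtree below each node, one of the two summands vanishes.

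The claim holds at the leaves. Consider a node at height $i+1$. By induction, one summand has child values $(0,0,0)$ or, up to order, $(m_i,0,0)$. In the first case it also vanishes at the node. In the second case the other summand has child values $(0,m_i,m_i)$. Then the two summands are at least $m_i$ and $2m_i$ at the node, whereas their sum is $3m_i-1$. This proves the claim.

Thus $z_1$ or $z_2$ is zero, and $\|z_1-z_2\|_\infty=m_j>n/3$.
\end{proof}

\section{Hardness}\label{sec:hard}
We apply Theorem~\ref{thm:rule} to cones $K$ that come from graphs. A \emph{network} consists of:
\begin{itemize}
\item a bipartite graph with color classes $X$ and $Y$, in which parallel edges are allowed, as well as \emph{half-edges}, which have a single end;
\item two vertices $s\in X$ and $t\in Y$, with distinguished half-edges $e_s$ at $s$ and $e_t$ at $t$;
\item a set of \emph{marked} edges and half-edges, which contains $e_s$ and $e_t$.
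\end{itemize}
A \emph{weighting} $f$ assigns a nonnegative number to each edge and half-edge. Its \emph{image} lists $f(e_s)$, then $f(e_t)$, then the other marked values, and then, for each vertex, the total weight incident to it. The \emph{cone of the network} is the set $K$ of images of all weightings. If $w$ is the image of $f$, we call $f$ a \emph{weighting of $w$}.

The incidence matrix of a network is TU, so every integer point of $K$ has an integer weighting. Hence the images of the individual edges and half-edges form a binary Hilbert basis of $K$.

\begin{lemma}\label{lem:network}
Let $w$ be an integer point of the cone of a network.
\begin{enumerate}
\item The point $w$ has a halving with $\varepsilon_1\varepsilon_2\ge0$.
\item Suppose that some integer weighting of $w$ has no $s$--$t$ path in its support. Then $w$ has a halving with $\varepsilon_1\varepsilon_2\le0$.
\item Suppose that, for every integer weighting $f$ of $w$, some connected component of the support of $f$ consists of $e_s$, $e_t$ and an $s$--$t$ path, and $f=1$ on it. Then every halving of $w$ has $\varepsilon_1=\varepsilon_2$.
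\end{enumerate}
\end{lemma}
\begin{proof}
Let $f$ be an integer weighting of $w$. At each vertex, pair up the incident edges and half-edges of odd weight, leaving at most one unpaired. This partitions the edges and half-edges of odd weight into trails. The closed trails have even length, as the graph is bipartite.

Assign $+1$ and $-1$ alternately along each trail, and $0$ elsewhere. The resulting vector $\varphi$ satisfies $f\pm\varphi\ge0$ and $\varphi\equiv f\pmod2$, and its sum at each vertex is $0$ or $\pm1$. So its image $\varepsilon$ is a halving of $w$. Each trail can be negated independently of the others.

Suppose that $e_s$ and $e_t$ lie on a common trail. Then they are its ends, and the edges between them form an $s$--$t$ walk, which has odd length. So $\varepsilon_1=\varepsilon_2$. If they do not lie on a common trail, we can make $\varepsilon_1\varepsilon_2$ nonnegative or nonpositive at will. This proves (i) and (ii).

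For (iii), let $\varepsilon$ be a halving of $w$. Let $f'$ and $f''$ be integer weightings of $(w+\varepsilon)/2$ and $(w-\varepsilon)/2$, and apply the hypothesis to $f=f'+f''$. At each vertex of the path, $w$ equals $2$, so $f'$ has total weight $1$ there. Hence $f'$ alternates between $0$ and $1$ along the component. The path has odd length, so $f'(e_s)=f'(e_t)$, that is, $\varepsilon_1=\varepsilon_2$.
\end{proof}

By Lemma~\ref{lem:network}(i), Theorem~\ref{thm:rule} applies to the cone $K$ of every network. We call the binary matrix whose rows form the above Hilbert basis of $Q\oplus K$ the \emph{matrix of the network}. By Proposition~\ref{prop:system}, the associated system \eqref{eq:SA} is always box-TDI.

\begin{theorem}\label{thm:main}
Given a binary matrix $A$ such that \eqref{eq:SA} is box-TDI, each of the following is co-NP-hard to decide:
\begin{enumerate}
\item whether \eqref{eq:SA} is ESP;
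\item whether the polyhedron described by \eqref{eq:SA} has an ESP description;
\item whether the cone generated by the rows of $A$ is balanced.
\end{enumerate}
This remains true if that cone is box-TDI, the rows of $A$ form a Hilbert basis of it, and a description of it by linear inequalities is part of the input.
\end{theorem}
\begin{proof}
Let $\psi$ be a formula in conjunctive normal form with nonempty clauses $c_1,\dots,c_m$, none of which contains a variable together with its negation. We build a network whose cone $K$ makes $Q\oplus K$ balanced exactly when $\psi$ is unsatisfiable. The layout follows the classical reduction to paths avoiding forbidden pairs~\cite{GMO}.

\smallskip\noindent
\emph{The network.} For each pair formed by a positive occurrence $o$ and a negative occurrence $o'$ of the same variable, create a \emph{gadget} on six new vertices $x_1,x_2,x_0'\in X$ and $x_0,x_1',x_2'\in Y$. It consists of:
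\begin{itemize}
\item the path $x_1x_0x_2$, called a \emph{passage} of $o$;
\item the path $x_1'x_0'x_2'$, called a passage of $o'$;
\item the edge $x_0x_0'$, called the \emph{bridge};
\item one half-edge at each of $x_1,x_2,x_1',x_2'$.
\end{itemize}
Nothing in a gadget is marked.

Add vertices $v_0,\dots,v_{m-1}\in X$ and $v_m\in Y$. Put $s=v_0$ and $t=v_m$, and attach $e_s$ and $e_t$. For each occurrence $o$ of a literal in $c_j$, build a path from $v_{j-1}$ to $v_j$, the \emph{route} of $o$, that runs through all passages of $o$ in an arbitrary order. The route is completed by paths of marked edges with new internal vertices. Each of these paths has length two or three, as required by the colors of its ends.

\smallskip\noindent
\emph{Suppose that $\psi$ is unsatisfiable.} Let $w$ be an integer point of $K$. Choose an integer weighting $f$ of $w$ that has the least total weight on the passages.

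Suppose that in some gadget both $x_0x_i$ and $x_0'x_j'$ have positive weight, where $i,j\in\{1,2\}$. Decrease these two weights by one, and increase by one the weights of the bridge and of the half-edges at $x_i$ and $x_j'$. The image is unchanged, which contradicts the choice of $f$. Hence the support of $f$ meets at most one passage of each gadget.

Suppose that the support contains an $s$--$t$ path. A path through a bridge uses an edge of both passages of its gadget, so our path uses no bridge. It therefore consists of one complete route for each clause. No two of the corresponding occurrences are complementary, since otherwise the path would use both passages of their gadget. So these literals can all be made true, a contradiction.

By Lemma~\ref{lem:network}(ii) and Theorem~\ref{thm:rule}(ii), the cone $Q\oplus K$ is balanced.

\smallskip\noindent
\emph{Suppose that $\psi$ is satisfiable.} Fix a satisfying assignment and choose a true literal in each clause. The routes of these occurrences form an $s$--$t$ path $W$. Let $f$ be $1$ on $e_s$, $e_t$ and the edges of $W$, and $0$ elsewhere. Let $w$ be its image.

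We claim that $f$ is the only weighting of $w$. The marked weights are prescribed by $w$, and everything incident to a vertex outside $W$ has weight zero. The path $W$ meets at most one passage of each gadget, so all bridges have weight zero. Consider a passage of $W$, say $x_1x_0x_2$. Each of its vertices has total weight $2$. Each of $x_1$ and $x_2$ is incident to a marked edge of weight $1$, so the two edges of the passage have weight at most $1$. The total at $x_0$ forces both to have weight $1$, and then the half-edges at $x_1$ and $x_2$ have weight zero. This proves the claim.

By Lemma~\ref{lem:network}(iii) and Theorem~\ref{thm:rule}(iii), the point $g\oplus w$ has no halving. So $Q\oplus K$ is not balanced.

\smallskip
Let $A$ be the matrix of the network. It has polynomial size, and Proposition~\ref{prop:system} shows that each of the three questions has a positive answer exactly when $\psi$ is unsatisfiable.

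It remains to describe $Q\oplus K$ by inequalities. Subtract from each vertex coordinate of $K$ the marked coordinates incident to that vertex. This invertible change of coordinates turns $K$ into the product of an orthant, a zero cone, and one copy of a fixed cone of $\R^6$ for each gadget. Since $Q$ is fixed too, a description of $Q\oplus K$ is computed in polynomial time.
\end{proof}

One could hope to certify that a box-TDI system is not ESP by exhibiting a collection that has no equitable subpartition. The next theorem shows that an arbitrary such collection cannot be checked efficiently, unless $\mathrm{P}=\mathrm{NP}$. Without the box-TDI hypothesis, it is due to Lancini and Pisanu~\cite{LP2}.

\begin{theorem}\label{thm:single}
Given a binary matrix $A$ such that \eqref{eq:SA} is box-TDI and a collection $\Lambda$ of its rows, deciding whether $\Lambda$ has an equitable subpartition is NP-complete.
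\end{theorem}
\begin{proof}
The problem is in NP, since \eqref{E1}--\eqref{E3} form an integer linear system in the multiplicities of $\Lambda_1$ and $\Lambda_2$.

For hardness, let $D$ be a digraph with four distinct vertices $s_1,t_1,s_2,t_2$. Deciding whether $D$ has vertex-disjoint directed paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ is NP-complete~\cite{FHW}. We may assume that no arc enters $s_1$ or $s_2$ and that no arc leaves $t_1$ or $t_2$. We may also add the arcs $s_1t_2$ and $s_2t_1$, which does not change the answer. Call the other vertices \emph{inner}.

Let $X$ contain a vertex $v^+$ for each $v\ne t_1,t_2$, and let $Y$ contain a vertex $v^-$ for each $v\ne s_1,s_2$. Add an unmarked edge $u^+v^-$ for each arc $uv$. For each inner vertex $v$, add two parallel edges $v^+v^-$, exactly one of them marked. Put $s=s_1^+$ and $t=t_2^-$, and attach $e_s$ and $e_t$. Let $A$ be the matrix of this network.

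Let $w$ be $1$ on all marked coordinates, $1$ on the vertices $s_2^+$ and $t_1^-$, and $2$ on all other vertices. The integer weightings of $w$ correspond to the perfect matchings formed by unmarked edges. One such matching consists of $s_1^+t_2^-$, $s_2^+t_1^-$ and the unmarked edges $v^+v^-$. From it we obtain a collection $\Lambda$ with $d_\Lambda=g\oplus w$.

Each of these perfect matchings determines two vertex-disjoint directed paths from $\{s_1,s_2\}$ to $\{t_1,t_2\}$. Conversely, any two such paths extend to a perfect matching by means of the unmarked edges $v^+v^-$.

If the required paths exist, then $s$ and $t$ lie in different components of the support of the corresponding weighting. By Lemma~\ref{lem:network}(ii), the point $w$ has a halving with $\varepsilon_1\varepsilon_2=-1$, as $w_1$ and $w_2$ are odd. If they do not exist, then every perfect matching links $s_1$ to $t_2$. By Lemma~\ref{lem:network}(iii), every halving of $w$ then has $\varepsilon_1=\varepsilon_2$.

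By Theorem~\ref{thm:rule}(iii) and Proposition~\ref{prop:system}, the collection $\Lambda$ has an equitable subpartition if and only if the required paths exist.
\end{proof}

\section{Conclusions}\label{sec:conc}
For TDI systems, box-TDIness asks that some odd multiple of each collection can be subpartitioned, while ESP asks this of the collection itself. We showed that the difference is present for binary matrices and is co-NP-hard to detect. Consequently, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time test singles out the ESP systems among the box-TDI ones.

Two earlier problems remain open. The first is whether testing balancedness belongs to co-NP, which would complete the conjecture of~\cite{LP1}. The second is whether every box-perfect graph is ESP~\cite{DZZ}. Our systems have right-hand side $A\one$ rather than $\one$, so they do not decide it.

In all the cones built here, the multiple $k=3$ suffices in Theorem~\ref{thm:oddcone}. This includes the cones of Proposition~\ref{prop:additive}, for which no constant additive error suffices. We expect this to be general.

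\begin{conjecture}
A cone $C$ is box-TDI if and only if $3z$ has a halving for every integer point $z$ of $C$.
\end{conjecture}

\end{document}
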